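# Approximation of Zeros of Hemicontinuous Pseudo-Accretive Operators in Uniformly Convex and Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:E\to E$ be a hemicontinuous pseudo-accretive operator with a zero, where $E$ is a uniformly convex and uniformly smooth Banach space. We give an explicit iteration, with vanishing stepsizes and one evaluation of $F$ per step, that converges strongly to the image of its anchor under the sunny nonexpansive retraction onto $F^{-1}(0)$. In Hilbert spaces, these operators are the hemicontinuous pseudo-monotone ones. We thus obtain the conclusion of a theorem of Djafari Rouhani and Mohebbi without its coercivity, Lipschitz and weak continuity type assumptions. An example shows that their own algorithm can fail in this generality. For continuous $F$, we also prove that the iterates are bounded only if a zero exists.

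**Keywords.** Halpern's regularization; Hemicontinuous operator; Pseudo-accretive operator; Pseudo-monotone operator; Sunny nonexpansive retraction.

**2020 Mathematics Subject Classification.** 47H06, 47H09, 47J25, 65K15.

## 1. Introduction

Many problems in optimization and evolution equations reduce to solving $F(x)=0$, and methods that use one value of $F$ per step are of particular interest. Malitsky's reflected gradient method [16] is of this kind. Djafari Rouhani and Mohebbi [7] combined it with Halpern's regularization [11] in a Hilbert space, as follows:

$$
\begin{aligned}
z_{k+1}&=x_k-\lambda_kF(y_k), & x_{k+1}&=\alpha_{k+1}u+(1-\alpha_{k+1})z_{k+1},\\
y_{k+1}&=x_k-(1+\delta)\lambda_kF(y_k), & \lambda_{k+1}&=\min\Big\{\lambda_k,\frac{\theta\|y_{k+1}-y_k\|}{\|F(y_{k+1})-F(y_k)\|}\Big\}.
\end{aligned}\tag{1.1}
$$

Here $\delta>1$, $0<\theta<(\sqrt2-1)/\delta$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$, and $\lambda_{k+1}=\lambda_k$ if the denominator vanishes. They proved [7, Theorem 3.4] that $x_k\to P_{F^{-1}(0)}u$ if $F$ is pseudo-monotone in the sense of Karamardian [13], coercive and Lipschitz continuous, has a zero, and satisfies one of four further conditions. These conditions, such as sequential weak continuity, allow passage to weak limits. They also proposed extending the result to Banach spaces and to accretive operators.

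Lipschitz continuity and sequential weak continuity are likewise assumed for the pseudo-monotone forward-backward-forward methods of [3, 8]. The recent adaptive one-evaluation methods of Shehu [21] and of Ou, Themelis and Latafat [17] require a monotone operator that is Lipschitz and locally Lipschitz, respectively. In Banach spaces, explicit regularized methods descend from those of Bruck [5] and Reich [18]; see [6, 9] for later work. They require accretivity, and their analysis rests on the strong accretivity of $F+\varepsilon I$. This tool is unavailable here, since even pseudo-monotonicity can be lost when $\varepsilon I$ is added.

We treat the accretive counterpart of pseudo-monotonicity,

$$\langle F(x),J(y-x)\rangle\ge0\ \Longrightarrow\ \langle F(y),J(y-x)\rangle\ge0,$$

where $J$ is the duality mapping of a uniformly convex and uniformly smooth space. Our main result, Theorem 3.6, gives strong convergence of a new one-evaluation method whenever such an operator is hemicontinuous and has a zero. To our knowledge, no strongly convergent method was previously available for this class. We do not assume weak continuity of $J$, so all $L^p$ spaces with $1<p<\infty$ are covered. We do require $F$ to be defined on the whole space. Unlike those of (1.1), our stepsizes tend to zero, and we claim no rate of convergence.

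Section 2 collects the tools we need. Section 3 presents the algorithm and the convergence theorem, followed by a solvability criterion for continuous operators. Section 4 gives two examples. The first is a pseudo-accretive operator that no positive factor makes accretive. The second shows that (1.1) can fail once the four conditions of [7] are dropped.

## 2. Preliminaries

Throughout, $E\ne\{0\}$ is a real, uniformly convex and uniformly smooth Banach space. In particular, $E$ is reflexive. We write $\langle x,\xi\rangle$ for the value of $\xi\in E^*$ at $x$, $\rightharpoonup$ for weak convergence, and $B(x,r)$ for a closed ball.

Put $f(x)=\frac12\|x\|^2$. The normalized duality mapping $J=f'$ is odd, homogeneous and uniformly continuous on bounded sets. Thus

$$\omega(t):=\sup\{\|Jx-Jy\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\le t\}\to0\qquad(t\downarrow0).$$

We call an operator $F:E\to E$:

(i) *accretive* if $\langle F(y)-F(x),J(y-x)\rangle\ge0$ for all $x,y$;

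(ii) *pseudo-accretive* if $\langle F(x),J(y-x)\rangle\ge0$ implies $\langle F(y),J(y-x)\rangle\ge0$ for all $x,y$;

(iii) *hemicontinuous* if $F(x+th)\rightharpoonup F(x)$ as $t\downarrow0$, for all $x,h$;

(iv) *coercive* if $\|F(x)\|\to\infty$ as $\|x\|\to\infty$.

The product of an accretive operator and a positive function is pseudo-accretive. In a Hilbert space, (i) is monotonicity and (ii) is pseudo-monotonicity. Exchanging $x$ and $y$ in (ii) and taking the contrapositive gives

$$\langle F(x),J(y-x)\rangle>0\ \Longrightarrow\ \langle F(y),J(y-x)\rangle>0.\tag{2.1}$$

A retraction $Q$ of $E$ onto a subset is *sunny* if $Q(Qu+t(u-Qu))=Qu$ for all $u\in E$ and $t\ge0$. A subset of a smooth space admits at most one sunny nonexpansive retraction [4].

**Lemma 2.1.** (cf. [18]) *If $x,h\in E$ and $\|h\|\le t\le1$, then*

$$0\le f(x+h)-f(x)-\langle h,Jx\rangle\le(1+\|x\|)\,t\,\omega(t).$$

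*Proof.* The left inequality is convexity. By homogeneity, $\|J(x+sh)-Jx\|\le(1+\|x\|)\omega(t)$ for $0\le s\le1$. Integration in $s$ gives the right inequality. □

**Lemma 2.2.** ([22], Theorem 2) *For each $R>0$ there is a continuous, strictly increasing function $g_R:[0,\infty)\to[0,\infty)$ with $g_R(0)=0$ such that*

$$f((1-t)x+ty)\le(1-t)f(x)+tf(y)-t(1-t)g_R(\|x-y\|)$$

*for all $x,y\in B(0,R)$ and $t\in[0,1]$.*

Differentiating at $t=0$ and $t=1$ and combining the two inequalities, we obtain

$$\langle x-y,Jx-Jy\rangle\ge2g_R(\|x-y\|),\qquad x,y\in B(0,R).\tag{2.2}$$

The next lemma adapts a standard device from quasiconvex minimization (see [14]).

**Lemma 2.3.** *Let $\|e\|=1$, $s>0$ and $\|y-w_0\|+s\le R$. If $\langle e,J(y-w)\rangle\ge0$ for all $w\in B(w_0,s)$, then $\langle e,J(y-w_0)\rangle\ge2g_R(s)/s$.*

*Proof.* Taking $w=w_0+se$ gives $\langle e,J(y-w_0)\rangle\ge\langle e,J(y-w_0)-J(y-w_0-se)\rangle$. Now apply (2.2). □

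**Lemma 2.4.** [12] *Let $\Delta\subset\mathbb R^m$ be nonempty, compact and convex, and let $b:\Delta\to\mathbb R^m$ be continuous. Then some $\mu\in\Delta$ satisfies $(\nu-\mu)\cdot b(\mu)\ge0$ for all $\nu\in\Delta$.*

**Lemma 2.5.** [20] *Let $\sigma_n\ge0$, $T_n\in\mathbb R$ and $a_n\in(0,1)$ satisfy $\sum a_n=\infty$ and $\sigma_{n+1}\le(1-a_n)\sigma_n+a_nT_n$. Suppose that $\limsup T_n\le0$ along every subsequence of indices along which $\liminf(\sigma_{n+1}-\sigma_n)\ge0$. Then $\sigma_n\to0$.*

## 3. Strong Convergence

In this section, $F:E\to E$ is hemicontinuous and pseudo-accretive, and $S=F^{-1}(0)$. Put

$$G(x)=F(x)/\|F(x)\|\quad(x\notin S),\qquad G(x)=0\quad(x\in S).$$

Pseudo-accretivity gives

$$\langle F(y),J(y-p)\rangle\ge0,\qquad y\in E,\ p\in S,\tag{3.1}$$

and the same holds with $G$ in place of $F$.

**Algorithm 1.**

**1. Initialization:** Choose $u,x_0,y_0\in E$ and $\alpha_k,\lambda_k\in(0,\frac12]$ with

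$$\lambda_k\to0,\qquad\sum_k\alpha_k=\infty,\qquad\frac{\alpha_k}{\lambda_k}\to0,\qquad\varepsilon_k:=\frac{\lambda_k\omega(\lambda_k)}{\alpha_k}\to0.\tag{3.2}$$

**2. Iterative step:** From $x_k$ and $y_k$, form

$$
\begin{aligned}
z_k&=y_k-\lambda_kG(y_k),\\
\tilde x_k&=(1-\lambda_k)x_k+\lambda_kz_k,&\tilde y_k&=\lambda_kx_k+(1-\lambda_k)z_k,\\
x_{k+1}&=\alpha_ku+(1-\alpha_k)\tilde x_k,&y_{k+1}&=\alpha_ku+(1-\alpha_k)\tilde y_k.
\end{aligned}\tag{3.3}
$$

The parameters do not depend on $F$, and admissible ones always exist. Indeed, take small $\lambda_k\to0$ so slowly that $\alpha_k:=\lambda_k\sqrt{\omega(\lambda_k)}$ is not summable. If $\omega(t)\le Ct^\gamma$ for some $\gamma>0$, as in Hilbert spaces and in all $L^p$ spaces with $1<p<\infty$, we may use

$$\alpha_k=\frac1{k+2},\qquad\lambda_k=\frac{\log(k+2)}{k+2}.$$

Normalized steps are classical in subgradient methods [14], and the separation of the scales $\alpha_k$ and $\lambda_k$ goes back to [5]. A running average of the iterates also appears in the golden ratio algorithm [15].

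Small values of $\|F\|$ say little about a pseudo-accretive operator, because it can be multiplied by any positive function. We use instead a notion modelled on Goldstein's approximate stationarity [10]. A bounded sequence $\{v_n\}$ is called *balanced* if there are radii $r_n\to0$ such that

$$\operatorname{dist}\big(0,\operatorname{conv}G(B(v_n,r_n))\big)\to0.$$

We first study balanced sequences, and then show that the algorithm produces them.

**Lemma 3.1.** *If $\{v_n\}$ is balanced, then $\limsup_n\langle F(z),J(v_n-z)\rangle\le0$ for every $z\in E$.*

*Proof.* Suppose this fails at $z$. Passing to a subsequence, we may assume that $J(v_n-z)\rightharpoonup\xi$ with $\langle F(z),\xi\rangle>0$. Put $B_n=B(v_n,r_n)$ and

$$W=\{w\in E:\ \liminf_n\langle F(w),J(v_n-w)\rangle>0\}.$$

Fix $h\in E$ and let $w_m=z+h/m$. Then $F(w_m)\rightharpoonup F(z)$, so $\{F(w_m)\}$ is bounded. Moreover,

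$$\liminf_n\langle F(w_m),J(v_n-w_m)\rangle\ge\langle F(w_m),\xi\rangle-\|F(w_m)\|\sup_n\|J(v_n-w_m)-J(v_n-z)\|.$$

The right side tends to $\langle F(z),\xi\rangle$, so $w_m\in W$ for large $m$. Hence $E=\bigcup_m m(W-z)$. By Baire's theorem, $W$ is not meagre.

Let $w\in W$. Since $r_n\to0$, for large $n$ we have $\langle F(w),J(y-w)\rangle>0$ for all $y\in B_n$. By (2.1),

$$\langle F(y),J(y-w)\rangle>0\qquad\text{for all large }n\text{ and all }y\in B_n.\tag{3.4}$$

Therefore $W$ is covered by the increasing sequence of closed sets

$$W_N=\{w:\ \langle G(y),J(y-w)\rangle\ge0\text{ for all }n\ge N,\ y\in B_n\}.$$

One of them contains a ball $B(w_0,s)$ with $s>0$. Since $z\in W$, (3.4) also shows that $\|G\|=1$ on $B_n$ for large $n$.

By Lemma 2.3, there is $c>0$ such that $\langle G(y),J(y-w_0)\rangle\ge2c$ for all large $n$ and all $y\in B_n$. Uniform continuity of $J$ then gives, for large $n$,

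$$\langle e,J(v_n-w_0)\rangle\ge c\qquad\text{for all }e\in\operatorname{conv}G(B_n).$$

As $\{J(v_n-w_0)\}$ is bounded, this contradicts the assumption that $\{v_n\}$ is balanced. □

Since $J$ need not be weakly continuous, we cannot pass to weak limits in Lemma 3.1. We use a family of convex functions instead.

Let $\mathcal A$ consist of the convex, continuously Fréchet differentiable functions $\varphi:E\to\mathbb R$ such that:

(a) $\varphi(z)/\|z\|\to\infty$ as $\|z\|\to\infty$;

(b) for all $R,\varepsilon>0$, the quantity $\langle x-y,\varphi'(x)-\varphi'(y)\rangle$ has a positive lower bound over $x,y\in B(0,R)$ with $\|x-y\|\ge\varepsilon$.

Each $\varphi\in\mathcal A$ has a unique minimizer. Define

$$\mathcal L=\{\varphi\in\mathcal A:\ \langle F(z),\varphi'(z)\rangle\ge0\text{ for all }z\in E\}.$$

This set is closed under finite convex combinations.

For a bounded family $\{v_i\}_{i\in I}$ and an ultrafilter $\mathcal U$ on $I$, consider the *type* $\varphi(z)=\lim_{\mathcal U}f(z-v_i)$. By Lemma 2.1, it is Fréchet differentiable, with

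$$\langle h,\varphi'(z)\rangle=\lim_{\mathcal U}\langle h,J(z-v_i)\rangle.\tag{3.5}$$

Uniform continuity of $J$ on bounded sets and (2.2) show that $\varphi\in\mathcal A$. The type belongs to $\mathcal L$ in each of the following cases:

- All $v_i$ lie in $S$. This follows from (3.1). In particular, $f(\cdot-p)\in\mathcal L$ for $p\in S$.
- The family is a balanced sequence and $\mathcal U$ is a free ultrafilter. This follows from Lemma 3.1.

**Lemma 3.2.** *The minimizer of every $\varphi\in\mathcal L$ is a zero of $F$.*

*Proof.* Let $c$ be the minimizer. We claim that the constant sequence $c$ is balanced. Otherwise $0\notin\overline{\operatorname{conv}}\,G(B(c,r))$ for some $r>0$. By separation, some $\xi\in E^*$ satisfies $\langle G(y),\xi\rangle>0$ for all $y\in B(c,r)$.

For $0<t\le1$, let $c_t$ minimize $\varphi+t\langle\cdot,\xi\rangle$, so that $\varphi'(c_t)=-t\xi$. These points are bounded by (a), and

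$$\langle c_t-c,\varphi'(c_t)-\varphi'(c)\rangle=-t\langle c_t-c,\xi\rangle\to0.$$

Thus $c_t\to c$ by (b). For small $t$ we obtain

$$0\le\langle G(c_t),\varphi'(c_t)\rangle=-t\langle G(c_t),\xi\rangle<0,$$

a contradiction. This proves the claim.

Lemma 3.1 with $z=c-tF(c)$ now gives $\langle F(c-tF(c)),JF(c)\rangle\le0$ for $t>0$. Letting $t\downarrow0$ yields $F(c)=0$. □

The following proposition takes the place of the convergence theorem for resolvents. Minimizing a type is an idea from Reich's proof of that theorem [19]. Minimizers of convex combinations of distance functions, and their relation to contractive projections, come from the theory of minimal points [1, 2].

**Proposition 3.3.** *Suppose that $S\ne\emptyset$. Then there is a sunny nonexpansive retraction $Q$ of $E$ onto $S$, and*

$$\langle u-Qu,\varphi'(Qu)\rangle\ge0,\qquad u\in E,\ \varphi\in\mathcal L.\tag{3.6}$$

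*Consequently, every balanced sequence $\{v_n\}$ satisfies*

$$\limsup_n\langle u-Qu,J(v_n-Qu)\rangle\le0.\tag{3.7}$$

*Proof.* Fix $u\in E$. We begin with finitely many functions $\varphi_1,\dots,\varphi_m\in\mathcal L$. For $\mu$ in the unit simplex $\Delta\subset\mathbb R^m$, let $c(\mu)$ minimize $\sum_j\mu_j\varphi_j$. By Lemma 3.2, $c(\mu)\in S$.

The map $c$ is bounded, because $\min_j\varphi_j(c(\mu))\le\max_j\varphi_j(0)$. As $\nu\to\mu$,

$$\sum_j\nu_j\big\langle c(\nu)-c(\mu),\varphi_j'(c(\nu))-\varphi_j'(c(\mu))\big\rangle=\Big\langle c(\nu)-c(\mu),\sum_j(\mu_j-\nu_j)\varphi_j'(c(\mu))\Big\rangle\to0.$$

So $c$ is continuous by (b). Hence the map $b:\Delta\to\mathbb R^m$ given by

$$b_j(\mu)=\langle u-c(\mu),\varphi_j'(c(\mu))\rangle$$

is continuous, and $\mu\cdot b(\mu)=0$ for every $\mu$. At the point $\mu$ supplied by Lemma 2.4, we therefore have $b_j(\mu)\ge0$ for all $j$.

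Now fix $p_0\in S$, and let $I$ be the collection of finite subsets of $\mathcal L$ containing $f(\cdot-p_0)$. For each $i\in I$, we have found $c_i\in S$ with

$$\langle u-c_i,\varphi'(c_i)\rangle\ge0,\qquad\varphi\in i.\tag{3.8}$$

If $f(\cdot-p)\in i$, this implies

$$\|c_i-p\|^2\le\langle u-p,J(c_i-p)\rangle.\tag{3.9}$$

Taking $p=p_0$ shows that $\{c_i\}$ is bounded.

The sets $\{i\in I:\varphi\in i\}$, for $\varphi\in\mathcal L$, have the finite intersection property. Let $\mathcal U$ be an ultrafilter containing them, and let $\psi$ be the corresponding type of $\{c_i\}$. Then $\psi\in\mathcal L$, so its minimizer $q$ lies in $S$. Hence (3.9) holds with $p=q$ on a member of $\mathcal U$. By (3.5),

$$\lim_{\mathcal U}\|c_i-q\|^2\le-\langle u-q,\psi'(q)\rangle=0.$$

Thus $c_i\to q$ in norm along $\mathcal U$. Passing to the limit in (3.8) proves (3.6) with $Qu:=q$.

In particular,

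$$\langle u-q,J(q-p)\rangle\ge0,\qquad p\in S.\tag{3.10}$$

If $q'\in S$ satisfies (3.10) for a point $u'$, adding the two inequalities gives

$$\|q-q'\|^2\le\langle u-u',J(q-q')\rangle.$$

So (3.10) determines $q\in S$ uniquely, and $Q$ is nonexpansive. Taking $p=u$ shows that $Q$ fixes $S$. Since (3.10) is preserved when $u$ is replaced by $q+t(u-q)$ with $t\ge0$, $Q$ is sunny.

For (3.7), pass to a subsequence that realizes the upper limit, and apply (3.6) to its type along a free ultrafilter. □

We turn to the iterates. In the next two lemmas, assume that $S\ne\emptyset$ and put

$$q=Qu,\qquad V(x)=f(x-q),\qquad\ell(x)=\langle u-q,J(x-q)\rangle,$$

$$s_k=V(x_k)+V(y_k),\qquad d_k=x_k-z_k.$$

**Lemma 3.4.** *The sequences in (3.3) are bounded. Moreover, with $g=g_R$ for some $R>0$,*

$$s_{k+1}\le(1-\alpha_k)s_k+\alpha_kt_k-\tfrac12\lambda_kg(\|d_k\|),\tag{3.11}$$

*where $t_k=\ell(x_{k+1})+\ell(y_{k+1})+\varepsilon_k(2+s_k)$.*

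*Proof.* Lemma 2.1 and (3.1) give

$$V(z_k)\le V(y_k)+(1+\|y_k-q\|)\lambda_k\omega(\lambda_k)\le V(y_k)+\varepsilon_k\alpha_k(2+s_k).\tag{3.12}$$

By convexity, $V(\tilde x_k)+V(\tilde y_k)\le V(x_k)+V(z_k)$. Once $\varepsilon_k\le\frac12$, it follows that

$$s_{k+1}\le2\alpha_kV(u)+(1-\alpha_k)s_k+\varepsilon_k\alpha_k(2+s_k)\le\Big(1-\frac{\alpha_k}2\Big)s_k+\frac{\alpha_k}2\big(4V(u)+2\big).$$

Hence $\{s_k\}$ is bounded, and so are all the sequences in (3.3).

Choose $R$ so that $x_k,z_k\in B(q,R)$ for all $k$. Since $\lambda_k\le\frac12$, Lemma 2.2 yields

$$V(\tilde x_k)+V(\tilde y_k)\le V(x_k)+V(z_k)-\lambda_kg(\|d_k\|).\tag{3.13}$$

The inequality $f(a+b)\le f(a)+\langle b,J(a+b)\rangle$ gives

$$V(x_{k+1})\le(1-\alpha_k)V(\tilde x_k)+\alpha_k\ell(x_{k+1}),$$

and likewise for $y_{k+1}$. Adding these, and using (3.12), (3.13) and $\alpha_k\le\frac12$, proves (3.11). □

Let $\tau_k=\sum_{j<k}\lambda_j$, which tends to infinity by (3.2). Group the indices into the nonempty blocks

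$$I_n=\{k:\ n\le\tau_k<n+1\},\qquad k_n=\min I_n.$$

Since $\lambda_k\to0$, uniformly over intervals $K\subset[n,n+1)$ we have

$$\sum_{k:\ \tau_k\in K}\lambda_k=\operatorname{length}(K)+o(1)\qquad(n\to\infty).\tag{3.14}$$

Put

$$a_n=\sum_{k\in I_n}\alpha_k,\qquad D_n=\sum_{k\in I_n}\lambda_kg(\|d_k\|).$$

By (3.2), $a_n\to0$ and $\sum a_n=\infty$.

**Lemma 3.5.** *Suppose that $D_n\to0$ along an infinite set $\mathcal N$ of indices. Then, along $\mathcal N$,*

$$r_n:=\max_{k_n\le k\le k_{n+1}}\max\{\|x_k-x_{k_n}\|,\|y_k-x_{k_n}\|\}\to0,$$

*and $\{x_{k_n}\}_{n\in\mathcal N}$ is balanced.*

*Proof.* From (3.3),

$$x_{k+1}-x_k=-\lambda_kd_k+\alpha_k(u-\tilde x_k),\tag{3.15}$$

$$y_{k+1}-y_k=\lambda_kd_k-\lambda_kG(y_k)+\alpha_k(u-\tilde y_k).\tag{3.16}$$

Thus $e_k=x_k-y_k$ satisfies $\|e_k-e_l\|\le M|\tau_k-\tau_l|$ for some $M>0$. Also, $\|d_k-e_k\|\le\lambda_k$.

We claim that $\max_{k\in I_n}\|d_k\|\to0$ along $\mathcal N$. Otherwise, for some $\beta>0$ and infinitely many $n\in\mathcal N$, there is $l\in I_n$ with $\|d_l\|\ge\beta$. Let $\eta=\min\{\frac12,\frac{\beta}{4M}\}$. For large such $n$, every $k\in I_n$ with $|\tau_k-\tau_l|\le\eta$ satisfies $\|d_k\|\ge\beta/2$. Then (3.14) gives $D_n\ge\frac\eta2g(\beta/2)$, a contradiction.

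By the claim, $e_k\to0$ uniformly for $k_n\le k\le k_{n+1}$, along $\mathcal N$. Summing (3.15) shows the same for $x_k-x_{k_n}$. Hence $r_n\to0$. Summing (3.16) now gives

$$\sum_{k\in I_n}\lambda_kG(y_k)\to0\qquad\text{along }\mathcal N.$$

The points $y_k$ in this sum lie in $B(x_{k_n},r_n)$, and $\sum_{k\in I_n}\lambda_k\to1$. So the sequence is balanced. □

We can now prove the main result.

**Theorem 3.6.** *Let $E$ be a uniformly convex and uniformly smooth real Banach space, and let $F:E\to E$ be hemicontinuous and pseudo-accretive, with $F^{-1}(0)\ne\emptyset$. Then the sequences $\{x_k\}$ and $\{y_k\}$ of Algorithm 1 converge strongly to $Qu$, where $Q$ is the sunny nonexpansive retraction of $E$ onto $F^{-1}(0)$.*

*Proof.* Put $\sigma_n=s_{k_n}$. Summing (3.11) over $I_n$ gives

$$\sigma_{n+1}\le(1-a_n)\sigma_n+a_nT_n-\tfrac12D_n,\qquad T_n=\frac1{a_n}\sum_{k\in I_n}\alpha_k(t_k+\sigma_n-s_k).\tag{3.17}$$

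The sequence $\{T_n\}$ is bounded, and $a_n<1$ for large $n$.

Suppose that $\liminf(\sigma_{n+1}-\sigma_n)\ge0$ along an infinite set $\mathcal N$. Since $a_n\to0$, (3.17) forces $D_n\to0$ along $\mathcal N$, so Lemma 3.5 applies. The functions $V$ and $\ell$ are uniformly continuous on bounded sets, and $r_n\to0$. Therefore

$$T_n-2\ell(x_{k_n})\to0\qquad\text{along }\mathcal N.$$

As $\{x_{k_n}\}_{n\in\mathcal N}$ is balanced, (3.7) gives $\limsup T_n\le0$ along $\mathcal N$. By Lemma 2.5, $\sigma_n\to0$.

Finally, (3.11) gives $s_k\le\sigma_n+a_n\sup_j|t_j|$ for $k\in I_n$. Hence $s_k\to0$. □

**Corollary 3.7.** *Let $H$ be a real Hilbert space, and let $F:H\to H$ be hemicontinuous and pseudo-monotone, with a zero. Then the sequences $\{x_k\}$ and $\{y_k\}$ of Algorithm 1 converge strongly to $P_{F^{-1}(0)}u$.*

*Proof.* Here $J$ is the identity, and (3.10) implies that $Qu$ is the point of $S$ nearest to $u$. □

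A sufficient condition for the existence of a zero, in terms of the iterates of (1.1), is given in [7, Remark 3.6]. For continuous operators, Algorithm 1 provides a necessary and sufficient one.

**Theorem 3.8.** *Let $E$ be as in Theorem 3.6, and let $F:E\to E$ be continuous and pseudo-accretive. Then $F$ has a zero if and only if the sequence $\{y_k\}$ of Algorithm 1 is bounded.*

*Proof.* Necessity is contained in Lemma 3.4. Conversely, let $\{y_k\}$ be bounded. Then so is $\{z_k\}$. Since $x_{k+1}\in\operatorname{conv}\{u,x_k,z_k\}$, so is $\{x_k\}$. Define

$$\rho(w)=\limsup_kf(y_k-w).$$

Fix $w\in E$. Convexity and $\alpha_k=o(\lambda_k)$ give

$$f(x_{k+1}-w)\le(1-\lambda_k)f(x_k-w)+\lambda_k(\rho(w)+o(1)).$$

Hence $\limsup f(x_k-w)\le\rho(w)$. Using this, convexity and Lemma 2.1, we find that $b_k=f(y_k-w)-\rho(w)$ satisfies

$$b_{k+1}\le(1-\lambda_k)b_k-\lambda_k\langle G(y_k),J(y_k-w)\rangle+o(\lambda_k),\qquad\limsup_kb_k=0.\tag{3.18}$$

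We claim that no $\gamma>0$ satisfies

$$\rho(w-sF(w))\ge\rho(w)+\gamma s\qquad\text{for all }s>0.\tag{3.19}$$

If one did, we could choose $l_n\to\infty$ with

$$b_{l_n}\le n^{-2},\qquad f(y_{l_n}-w+F(w)/n)\ge\rho(w)+\gamma/n-n^{-2}.$$

Then $b_{l_n}\to0$, and Lemma 2.1 gives $\liminf\langle F(w),J(y_{l_n}-w)\rangle\ge\gamma$. By continuity of $F$ at $w$, there is $\eta>0$ such that, for large $n$,

$$\langle F(w'),J(y-w')\rangle>0,\qquad w'\in B(w,\eta),\ y\in B(y_{l_n},\eta).$$

By (2.1) and Lemma 2.3, there is $c>0$ with $\langle G(y),J(y-w)\rangle\ge2c$ for all these $y$.

By (3.16), $\|y_{k+1}-y_k\|\le M\lambda_k$ for some $M>0$. Choose $m_n<l_n$ with $\tau_{l_n}-\tau_{m_n}\to\eta/(2M)$. For large $n$ and $m_n\le k<l_n$, we have $y_k\in B(y_{l_n},\eta)$, so (3.18) gives

$$b_{k+1}+c\le(1-\lambda_k)(b_k+c).$$

Iterating and letting $n\to\infty$ yields $c\le e^{-\eta/(2M)}c$. This contradiction proves the claim.

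The function $\rho$ is continuous and convex, and $\rho(w)/\|w\|\to\infty$ as $\|w\|\to\infty$. By Lemma 2.2, it is uniformly convex on bounded sets. Let $p$ be its minimizer, and let $w_t$ minimize $\rho+t\langle\cdot,JF(p)\rangle$. As $t\downarrow0$, the points $w_t$ stay bounded and $\rho(w_t)\to\rho(p)$. Hence $w_t\to p$.

If $F(p)\ne0$, then $\gamma=t\langle F(w_t),JF(p)\rangle$ is positive for small $t$. Minimality of $w_t$ then gives (3.19) at $w=w_t$, which is impossible. Thus $F(p)=0$. □

**Remark 3.9.** Theorem 3.6 extends to countably many hemicontinuous pseudo-accretive operators $F_1,F_2,\dots$ with $S:=\bigcap_iF_i^{-1}(0)\ne\emptyset$, still with one evaluation per step. At step $k$, use $F_i$ if the fractional part of $\tau_k$ lies in $[1-2^{1-i},1-2^{-i})$.

To see this, let $\mathcal L$ be the intersection of the classes associated with the $F_i$. By Lemma 3.2, its members have their minimizers in $S$. The proof of Proposition 3.3 therefore applies unchanged, and (3.7) holds for sequences that are balanced for every $F_i$. Lemma 3.4 uses only $\|G\|\le1$ and (3.1). At the end of the proof of Lemma 3.5, sum (3.16) over the consecutive indices of $I_n$ at which $F_i$ is used. Their total weight tends to $2^{-i}$ by (3.14), so $\{x_{k_n}\}_{n\in\mathcal N}$ is balanced for every $F_i$. The proof of Theorem 3.6 now gives $x_k,y_k\to Qu$, where $Q$ is the sunny nonexpansive retraction onto $S$.

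## 4. Examples

Theorem 3.6 applies to $\gamma A$ whenever $A$ is hemicontinuous and accretive, has a zero, and $\gamma:E\to(0,\infty)$ is continuous along lines. The first example shows that it covers other operators as well.

**Example 4.1.** On $E=\ell^4$, let $F(x)=(-x_2^3,x_1^3,0,0,\dots)$. For $h\ne0$,

$$\|h\|^2\langle F(x),Jh\rangle=(x_1h_2)^3-(x_2h_1)^3.\tag{4.1}$$

This has the sign of $x_1h_2-x_2h_1$, which is unchanged when $x$ is replaced by $x+h$. So $F$ is pseudo-accretive. It is continuous, but neither coercive nor Lipschitz. By Theorem 3.6 and (3.10), Algorithm 1 converges to $(0,0,u_3,u_4,\dots)$.

Suppose that $\gamma F$ is accretive for some positive function $\gamma$. Let $Tx=(-x_2,x_1,x_3,\dots)$, and take $x=(1,2,0,\dots)$ and $h=Tx-x$. The right side of (4.1) equals $215$ at $x$ and $35$ at $Tx$. Accretivity gives $35\gamma(Tx)\ge215\gamma(x)$. Since (4.1) is invariant under $(x,h)\mapsto(Tx,Th)$, we obtain

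$$\gamma(x)<\gamma(Tx)<\gamma(T^2x)<\gamma(T^3x)<\gamma(T^4x)=\gamma(x),$$

a contradiction.

The second example shows that Corollary 3.7 is false for the scheme (1.1), even for coercive Lipschitz operators.

**Example 4.2.** *Let $\delta>1$, $0<\theta<(\sqrt2-1)/\delta$, $\lambda_0=1$ and $\alpha_k=1/(2k+2)$. There are a separable Hilbert space $H$, a coercive, Lipschitz continuous, pseudo-monotone operator $F:H\to H$ with a zero, and points $u,x_0,y_0$ with the following property. The iterates of (1.1) satisfy $F(y_k)\ne0$ for all $k$, and $\{x_k\}$ has no strongly convergent subsequence.*

*Proof.* Let $H=\mathbb R\times L^2([-1,1],(1-|s|)\,ds;\mathbb C)$, regarded as a real Hilbert space. Define

$$A(\zeta,w)=(0,\,isw(s)),\qquad u=(0,\mathbf 1),\quad x_0=(1,\mathbf 1),\quad y_0=(2,\mathbf 1),$$

where $\mathbf 1$ is the constant function. The operator $A$ is skew and $\|A\|\le1$, so $U(t)=e^{-tA}$ is a group of isometries. We have

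$$K(t):=\langle U(t)u,u\rangle=\frac{2(1-\cos t)}{t^2}\ge0,\qquad K(0)=1.$$

Also, $U(t)u\rightharpoonup0$ as $t\to\infty$, by the Riemann–Lebesgue lemma.

For $0<\kappa\le\frac1{4(1+\delta)}$, put

$$t_k=\kappa\Big[(k+1)^{-2/3}\max\{0,\sin\log(k+1)\}+(k+1)^{-2}\Big].$$

Define $x_k,y_k,z_k$ by (1.1), with $t_kAy_k$ in place of $\lambda_kF(y_k)$. We first analyse this linear recursion and then construct $F$. Below, $C$ denotes constants independent of $k$ and $\kappa$.

*Boundedness.* Let $m_k=\max_{j\le k}\|x_j\|\ge\sqrt2$. Since $(1+\delta)t_k\le\frac12$, induction gives $\|y_k\|\le2m_k$. For $k\ge1$,

$$x_k-y_k=\alpha_k(u-z_k)+\delta t_{k-1}Ay_{k-1}.$$

Hence $\|x_k-y_k\|\le Cm_k(k+1)^{-2/3}$ for all $k$. It follows that

$$z_{k+1}=U(t_k)x_k+\rho_k,\qquad\|\rho_k\|\le t_k^2m_k+t_k\|x_k-y_k\|\le Cm_k(k+1)^{-4/3}.$$

Thus $m_{k+1}\le m_k(1+C(k+1)^{-4/3})$. So $\|x_k\|,\|y_k\|\le R$ for some $R$ independent of $\kappa$. Moreover, $x_k-y_k\to0$ and $\sum\|\rho_k\|<\infty$.

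*Absence of strong cluster points.* Put $\tau_k=\sum_{j<k}t_j$ and $p_k=\prod_{j=1}^k(1-\alpha_j)$. The numbers $p_k(k+1)^{1/2}$ lie between two positive constants. Solving the recursion gives

$$x_k=p_kU(\tau_k)x_0+\sum_{j=1}^k\alpha_j\frac{p_k}{p_j}U(\tau_k-\tau_j)u+\sum_{j=0}^{k-1}\frac{p_k}{p_j}U(\tau_k-\tau_{j+1})\rho_j.$$

The first term tends to zero, and so does the last, by dominated convergence.

For large $k$, choose $n$ with $(2n+1)\pi\le\log(k+1)<(2n+3)\pi$. Let

$$\Lambda_n=\{j:\ (2n-1)\pi\le\log(j+1)\le2n\pi\},\qquad j_n=\max\Lambda_n.$$

On $\Lambda_n$ we have $t_j=\kappa(j+1)^{-2}$, so $\max_{j\in\Lambda_n}|\tau_{j_n}-\tau_j|\to0$. The indices with $\log(j+1)-2n\pi\in[\pi/6,5\pi/6]$ lie between $j_n$ and $k$, and their contribution shows that $\tau_k-\tau_{j_n}\to\infty$. Hence

$$v_k:=U(\tau_k-\tau_{j_n})u\rightharpoonup0.$$

On the other hand, $K\ge0$ gives

$$\langle x_k,v_k\rangle\ge\sum_{j\in\Lambda_n}\alpha_j\frac{p_k}{p_j}K(\tau_{j_n}-\tau_j)-o(1).$$

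Here $\sum_{j\in\Lambda_n}\alpha_j\to\pi/2$. The ratios $p_k/p_j$ are bounded away from zero, because $(k+1)/(j+1)\le e^{4\pi}$. So $\liminf\langle x_k,v_k\rangle>0$. Therefore neither $\{x_k\}$ nor $\{y_k\}$ has a strongly convergent subsequence.

*Construction of $F$.* The first coordinates of $y_0,y_1,y_2,\dots$ are $2,p_0,p_1,\dots$. They decrease, and the gap between those of $y_k$ and $y_{k+1}$ is at least $(k+1)^{-3/2}/C$. Since $|t_{k+1}-t_k|\le C\kappa(k+1)^{-5/3}$, there is $C_0\ge1$, independent of $\kappa$, such that

$$|t_k-t_l|\le C_0\kappa\|y_k-y_l\|\qquad\text{for all }k,l.$$

Define

$$\gamma(x)=\min\Big\{2\kappa,\ \inf_k\big(t_k+C_0\kappa\|x-y_k\|\big)\Big\}.$$

This function is $C_0\kappa$-Lipschitz, satisfies $\gamma(y_k)=t_k$, and equals $2\kappa$ for $\|x\|\ge R+2$. It is positive everywhere, because $t_k>0$ and $\{y_k\}$ has no strong cluster point.

The operator $N=A+I-P_{B(0,R)}$ is monotone and $2$-Lipschitz, with $N(0)=0$. It satisfies $\langle N(x),x\rangle=\|x\|(\|x\|-R)$ for $\|x\|\ge R$. Hence $F=\gamma N$ is pseudo-monotone and coercive, vanishes at $0$, and has Lipschitz constant at most $4\kappa+2C_0\kappa(R+2)$.

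Choose $\kappa$ so that this constant is at most $\theta$. Then (1.1) keeps $\lambda_k=1$. Since $F(y_k)=t_kAy_k$, it generates exactly the sequences constructed above. Finally, the second component of $y_k$ is a polynomial in $s$ with constant term $1$, so $F(y_k)\ne0$. □

## 5. Conclusions

In a uniformly convex and uniformly smooth Banach space, hemicontinuity and the existence of a zero suffice for the strong approximation of a zero of an everywhere defined pseudo-accretive operator, using one evaluation per step. This answers, for such spaces, the question about accretive operators raised in [7]. In Hilbert spaces, it gives the same limit as [7, Theorem 3.4] without coercivity, Lipschitz continuity or any of the four additional conditions. Example 4.2 shows that a change of algorithm was necessary for this. We have not settled whether uniform convexity can be omitted, or whether Theorem 3.8 holds for operators that are only hemicontinuous.
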